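\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathsf{T}}
\def\D{\mathsf{D}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\Etot{\mathcal{E}_{\rm tot}}
\def\err{\mathsf{err}}
\def\errb{\overline{\mathsf{err}}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Limits of Online Measurement Processing\\ for Imaging with Learned Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online versions of Plug-and-Play Priors (PnP), Regularization by Denoising (RED), and Deep Equilibrium Models (DEQ) use only a few measurement blocks in each layer. Existing theory shows that particular online networks approximate their batch versions. It does not say how much work online processing saves when both networks are designed and trained optimally. We answer this question for sensors that apply arbitrary known filters followed by Gaussian projections. For every bounded image prior, we bound the error of every network, with any weights, memory, and adaptive order of blocks, by an asynchronous recursion involving only denoising errors. A network built from denoisers attains the bound when these errors have a Lipschitz limit. Near a nondegenerate recovery threshold, where networks must be deep, the speedup over the best batch network tends to $1$ for uniform random sampling, $2$ for cyclic sampling, and $2/\alpha^2$ for the best adaptive schedule. Here $\alpha^2\le1$ measures how evenly the slowest mode is spread over the sensors. For a single sensor we find the optimal error at every budget, and we determine when the cost stops growing with the number of measurements.
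\end{abstract}

\section{Introduction}

Many methods in computational imaging alternate between a learned prior and products with a measurement operator. PnP~\cite{pnp} and RED~\cite{red} use a denoiser as the prior, while unfolded networks and DEQ~\cite{gilton} train the prior through the iteration. When the measurement products dominate the cost, each layer can be restricted to a minibatch of the $b$ measurement blocks~\cite{sun,sgdnet}. Liu et al.~\cite{oder} brought this idea to DEQ with ODER. They proved that it approximates batch DEQ up to an error controlled by the minibatch size, and they observed speedups between $1.4$ and $3$ at inference.

Cheaper layers need not give a cheaper network, since more layers may be required. Comparing two particular networks does not resolve the matter, since either may be improved by a different architecture or by training. The underlying question is how many measurement products the \emph{best} network needs to reach a given error, and how this number depends on the order in which it visits the blocks.

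We answer this question in a Gaussian model with general priors and unequal sensors. Theorems~\ref{th:lower} and~\ref{th:upper} reduce the optimization over all networks to the scheduling of a monotone recursion. Theorem~\ref{th:curve} gives the exact error curves of the standard schedules and finds the optimal schedule for one sensor. Theorem~\ref{th:law} finds the optimal schedule for several sensors near a recovery threshold. There, the uniform random sampling used by ODER saves nothing to leading order and cyclic sampling saves a factor of two, whatever the prior and the filters. Further savings are possible exactly when the slowest mode is spread unevenly over the sensors.

Our results count measurement products during reconstruction and treat all other computation as free. The supplement contains the proofs.

\section{Background}

\textbf{Stochastic methods in imaging.} The analyses in~\cite{sun,sgdnet,oder} give upper bounds for specific iterations. Tang et al.~\cite{tang} asked which inverse problems benefit from stochastic gradients. For convex regularization, they related the benefit to a ratio of Lipschitz constants. That comparison does not bound what a learned architecture can do.

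\smallskip\noindent
\textbf{Message passing.} Approximate message passing (AMP)~\cite{dmm} obeys a state evolution, proved by Gaussian conditioning~\cite{bolt,bm} and extended to non-separable denoisers~\cite{damp,bmn}. The closest lower bounds are those of Celentano, Montanari, and Wu~\cite{cmw} and Montanari and Wu~\cite{mw}. For signals with i.i.d.\ entries, they show that Bayes AMP is optimal among Lipschitz first-order methods with a fixed number of full matrix products. Applied to an online network, these bounds charge a full pass for every layer, so they cannot measure its savings. Related lower bounds concern eigenvector queries~\cite{ser} and polynomial estimators of rank-one matrices~\cite{fjsw}.

\smallskip\noindent
\textbf{Serial schedules.} AMP with partial updates appears in~\cite{swamp,opamp}. Manoel et al.~\cite{mini} analyze a streaming AMP that discards each minibatch after use. For i.i.d.\ priors and one sensor, its small-batch limit gives the first pass of our cyclic curve. A factor of two between serial and parallel versions of a \emph{given} iteration is known for Gauss--Seidel~\cite{young} and belief propagation decoding~\cite{slg}.

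\smallskip
Our contribution is a lower bound that charges each block separately and holds for all networks, together with a matching network and the solution of the resulting scheduling problem. The proofs borrow the pointwise relation between information and denoising error~\cite{gsv,vw}, the Gaussian mixture martingale~\cite{robbins}, and Yosida regularization~\cite{bc}. The scheduling bound applies the length--dissipation argument of finite-time thermodynamics~\cite{sb} to a blockwise form of the usual state-evolution potential.

\section{Online Networks}

An image $x\in\R^n$ with prior $\cP$ is observed by $J$ sensors. Sensor $j$ sees it through a known matrix $B_j\in\R^{n\times n}$, such as a coil sensitivity or a transfer function. We normalize $\sum_jB_j^\T B_j=I$. Any family for which this sum is invertible takes this form after a change of image coordinates, and errors are measured in those coordinates.

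There are $b$ blocks of $r$ rows each, so $m=br$ measurements in all. Block $i$ belongs to sensor $j(i)$, sensor $j$ has $b_j$ blocks, and
\begin{equation}
y_i=A_ix+\sigma e_i,\qquad A_i=G_iB_{j(i)},\qquad G_i\in\R^{r\times n}.
\end{equation}
Inequalities in $\R^J$ are coordinatewise. We write $\one_j$ for the $j$th basis vector and $\one=\sum_j\one_j$.

\subsection{Layers and Schedules}

A \emph{network} knows $\cP$, $\sigma$, the $B_j$, and all of $y$. In layer $k$ it chooses a nonempty set $I_k$ of blocks and vectors $v_i$, and receives $A_iv_i$ for $i\in I_k$. It then chooses vectors $u_i$, receives $A_i^\T u_i$ for $i\in I_k$, and outputs $\hat x^k$. Every choice may be any measurable function of what it has seen and of private randomness. Its \emph{error} is $\|x-\hat x^k\|^2/n$. The layer costs $|I_k|$ \emph{accesses}, and $b$ accesses make one \emph{pass}.

This class includes the forward passes of gradient-based PnP, RED, DEQ, and ODER, with any weights and with Nesterov or Anderson acceleration. We single out three schedules.
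\begin{itemize}
\item \emph{Batch:} every layer contains all blocks.
\item \emph{Random:} every layer contains one block, drawn independently and uniformly. An ODER minibatch gradient can be computed by consecutive layers of this kind.
\item \emph{Cyclic with frequencies $\nu_j>0$:} sensor $j$ goes through its blocks cyclically, making its $l$th access at time $l/(\nu_jb_j)$. Accesses are performed one at a time in order. The plain cyclic schedule has $\nu_j=1$.
\end{itemize}

\subsection{Denoising and State Evolution}

Let $W^1,\dots,W^J$ be Brownian motions in $\R^n$, independent of each other and of $x$. Define the \emph{side channels} $Y^j_t=tB_jx+W^j_t$. For $s\in\R_+^J$, put
\[
\Lambda_s=\sum_js_jB_j^\T B_j,\qquad h_s=\sum_jB_j^\T Y^j_{s_j},\qquad
F_s(h)=\log\int e^{\ip{h}{x'}-\frac12\ip{x'}{\Lambda_sx'}}\,\cP(dx').
\]
The Bayes denoiser is $\D_s=\nabla F_s$, so that $\D_s(h_s)$ is the mean of $x$ given the side channels up to $s$. Its error on a particular image, as seen by sensor $j$, is
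\[
\err_j(x,s)=\tfrac1n\,\E\big[\|B_j(x-\D_s(h_s))\|^2\bigm|x\big].
\]
Given a schedule and a nonincreasing map $\cE:\R_+^J\to\R_+^J$, \emph{state evolution} starts from $\tau^0_i=0$ and sets
\begin{equation}\label{eq:se}
\tau_i^k=\begin{cases}1/\big(\sigma^2+\cE_{j(i)}(S^{k-1})\big),&i\in I_k,\\ \tau_i^{k-1},&i\notin I_k,\end{cases}
\qquad S_j^k=\frac rn\sum_{i:\,j(i)=j}\tau_i^k .
\end{equation}
Thus each block contributes a precision determined by the error at its last visit.

\subsection{Forward Pass}

Our network starts from $\hat x^0=\E x$, $q_i=0$, and $H_i=0$. In layer $k$, for every $i\in I_k$ with $\tau_i^k\ne\tau_i^{k-1}$ and with $j=j(i)$, it updates
\begin{equation}\label{eq:net}
q_i\leftarrow\tau_i^k\big(y_i-A_i\hat x^{k-1}+\cE_j(S^{k-1})\,q_i\big),\qquad
H_i\leftarrow A_i^\T q_i+\frac rn\tau_i^kB_j^\T B_j\hat x^{k-1}.
\end{equation}
It outputs $\hat x^k=\D^\theta_{S^k}(\sum_iH_i)$. For $0<\theta<1$, the stabilized denoiser $\D_s^\theta(h)$ is the solution $z$ of
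\begin{equation}\label{eq:stab}
z=\D_{\theta^2s}\big(\theta h-\theta(1-\theta)\Lambda_sz\big).
\end{equation}
This is a blockwise AMP. The stabilization removes the need for any Lipschitz assumption on $\D_s$. The only components to be learned are the denoisers and their errors, and neither depends on the matrices $G_i$.

\section{Theoretical Analysis}

\begin{assumption}\label{as:model}
The prior is supported on $\{\|x\|^2\le n\}$, and $\sigma>0$. The entries of $G_i$ are $N(0,1/n)$ and those of $e_i$ are $N(0,1)$, all independent of each other and of $x$.
\end{assumption}

Every distribution of images with pixels in $[-1,1]$ is allowed. To state the lower bound, fix $\bar\delta>0$ and $0<\epsilon<1$. Let $\mathcal G=(\epsilon\mathbb Z\cap[0,\bar\delta/\sigma^2+2])^J$, and define
\[
\errb_j(x,s)=\frac1\epsilon\int_0^\epsilon\err_j(x,s+t\one_j)\,dt,\qquad
\cL^x_j(s)=\max_{g\in\mathcal G,\ g\ge s+\epsilon\one}\big(\errb_j(x,g)-\epsilon\big)_+ .
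\]
An empty maximum is zero. The map $\cL^x$ is a nonincreasing version of the denoising error of $x$, with slack $\epsilon$.

\begin{theorem}\label{th:lower}
Under Assumption~\ref{as:model}, there are $c>0$ and $n_0$, depending only on $(J,\sigma,\bar\delta,\epsilon)$, with the following property. Let $n\ge n_0$ and $m\le\bar\delta n$, and run any network with at most $K\le cn/\log n$ accesses. Let $S^k$ be the state evolution of $\cL^x$ along the schedule that the network actually follows. With probability at least $1-e^{-cn}$,
\[
\tfrac1n\|B_j(x-\hat x^k)\|^2\ge\cL_j^x(S^k)\qquad\text{for all $j$ and $k$.}
\]
\end{theorem}

The constants do not depend on the prior or the filters. To obtain an equality, we ask that the denoising errors have a limit.

\begin{assumption}\label{as:limit}
As $n\to\infty$ with $J$ and $\sigma$ fixed, $m/n\to\delta>0$ and $b_j/b\to p_j>0$. There is a Lipschitz map $\cE$ such that $\err_j(x,s)\to\cE_j(s)$ in probability for all $j$ and $s$.
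\end{assumption}

This holds, for example, for bounded i.i.d.\ pixels and diagonal $B_j$ sampled from continuous sensitivity maps. Independence of the pixels is not required. The limit is nonincreasing, because the mean error of the Bayes denoiser is. We write
\[
\Etot=\sum_j\cE_j,\qquad \Phi_j(s)=\frac{\delta p_j}{\sigma^2+\cE_j(s)},
\]
and normalize cyclic frequencies by $\sum_jp_j\nu_j=1$.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:model} and~\ref{as:limit}, merge blocks of the same sensor into a fixed number of larger blocks, with $r_i$ rows and $r_i/n\to\delta_i>0$. Replace $r/n$ by $\delta_i$ in~\eqref{eq:se} and~\eqref{eq:net}. Fix a finite schedule whose first layer meets every sensor. There are parameters $\theta=\theta_{k,n}\to1$ for which the network~\eqref{eq:net} satisfies
\[
\tfrac1n\|B_j(x-\hat x^k)\|^2\to\cE_j(S^k)\quad\text{in probability, for all $j$ and $k$.}
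\]
\end{theorem}

In this model, therefore, end-to-end training cannot improve asymptotically on a network assembled from Bayes denoisers.

We now let $b\to\infty$ with $b\log n=o(n)$, that is, $r\gg\log n$. Some condition on $r$ is natural, since $r$ accesses reveal a whole block. A class of networks has \emph{optimal error} $d$ if every sequence in the class has error at least $d-o_P(1)$ and some sequence has error at most $d+o_P(1)$.

\begin{theorem}\label{th:curve}
Suppose Assumptions~\ref{as:model} and~\ref{as:limit} hold, $b\to\infty$, and $b\log n=o(n)$. Let the age $a_j$ equal $1$ for the batch schedule, be exponential with mean $1$ for the random schedule, and be uniform on $[0,1/\nu_j]$ for a cyclic schedule. Let $S$ solve
\begin{equation}\label{eq:fluid}
S_j(t)=\E\big[\Phi_j(S(t-a_j))\,1\{a_j\le t\}\big].
\end{equation}
\begin{enumerate}
\item[(a)] For each of these schedules, the optimal error after $t$ passes is $\Etot(S(t))$.
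\item[(b)] If $J=1$, the cyclic curve is the optimal error over all adaptive schedules, for every $t$.
\item[(c)] Let $J=1$ and suppose $\psi(u)=\Phi(u)-u$ is positive on $[0,s]$. Put $\Theta=\int_0^sdu/\psi(u)$, and let $\mathcal V$ be the total variation of $\log\psi$ on $[0,s]$. The first times at which $S(t)\ge s$ satisfy
\[
t_{\rm rand}=\Theta,\qquad|t_{\rm batch}-\Theta|\le1+\mathcal V,\qquad|2t_{\rm cyc}-\Theta|\le1+\mathcal V.
\]
\end{enumerate}
\end{theorem}

Part (b) says when the cost becomes independent of the number of measurements. During the first pass, the cyclic equation is $S'=\Phi(S)$. The number of row accesses needed to reach precision $s$ is therefore asymptotically
\begin{equation}\label{eq:rows}
n\int_0^s\big(\sigma^2+\cE(u)\big)\,du,
\end{equation}
whenever this is at most $m$. Further measurements do not change it. By (c), random sampling also approaches~\eqref{eq:rows} as $\delta\to\infty$, so the sampling rule of ODER is nearly optimal for highly redundant data. We turn to the opposite regime, where the data barely suffice.

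\begin{assumption}\label{as:fold}
At $\delta=\delta_c$, the map $\Phi$ is $C^3$ near its least fixed point $s^*$, and $M=\Phi'(s^*)$ is irreducible with spectral radius $1$. Write its positive eigenvector as $v_j=s_j^*\chi_j$, with $\sum_jp_j\chi_j^2=1$, and put $\ell_j=p_j\chi_j/s_j^*$. The curvature $\beta=\frac12\ip{\ell}{\Phi''(s^*)[v,v]}$ is positive.
\end{assumption}

This is the usual nondegeneracy condition for a fixed point that disappears as $\delta$ increases. For example, take one sensor and independent uniform $\pm1$ pixels. Since $s\cE(s)\to0$ as $s\to\infty$, the function $s(\sigma^2+\cE(s))$ has a first critical point $s^*$ when $\sigma$ is small. By Sard's theorem it is nondegenerate for almost every such $\sigma$. The assumption then holds with $\delta_c=s^*(\sigma^2+\cE(s^*))$.

For a class of networks, let $T(d)$ be the infimum of the numbers of passes with which error at most $d+o_P(1)$ is attainable. The subscript ``cyc'' refers to the plain cyclic schedule, and ``opt'' to all networks.

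\begin{theorem}\label{th:law}
In the setting of Theorem~\ref{th:curve}, suppose Assumption~\ref{as:fold} holds, and let $\alpha=\sum_jp_j\chi_j$. Fix $d<\Etot(s^*)$ sufficiently close to $\Etot(s^*)$. For $\delta=(1+\mu^2)\delta_c$, as $\mu\downarrow0$,
\[
T_{\rm batch}(d)\ \sim\ T_{\rm rand}(d)\ \sim\ 2\,T_{\rm cyc}(d)\ \sim\ \frac{2}{\alpha^2}\,T_{\rm opt}(d)\ \sim\ \frac{\pi}{\mu\sqrt{\alpha\beta}} .
\]
The cyclic schedule with frequencies $\nu_j=\chi_j/\alpha$ is asymptotically optimal.
\end{theorem}

The limit $n\to\infty$ is taken first. The number $\alpha^2$ is the participation ratio of the slow mode $\chi$. It lies in $[\min_jp_j,1]$ and equals $1$ exactly when $\chi$ is constant. As an illustration, suppose the sensors differ only in gain, so that $B_j=\sqrt{\omega_j}\,I$ with $\omega_j>0$. Then $M$ has rank one, and the optimal frequencies are proportional to $\omega_j/(\sigma^2+\omega_j\Etot(s^*))$.

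\section{Conclusion and Future Work}

We have determined the error attainable by online reconstruction networks in a Gaussian sensing model. The results distinguish three sources of savings. A network can stop before reading redundant data, it can avoid stale blocks by visiting them cyclically, and it can favor the sensors that carry the slowest mode. Uniform random sampling exploits only the first.

The Fourier and Radon operators used in~\cite{oder} are not Gaussian, and we do not claim that our constants apply to them. Extending the lower bound to such operators is open. So is an explicit description of the optimal schedule for several sensors away from a threshold.

\appendix
\section*{Supplementary Material}

Supplements A--D prove Theorems 1--4. The constants $c$ and $C$ may change from line to line. We use the following form of Gaussian conditioning~\cite{bolt,bm}. Suppose an i.i.d.\ centered Gaussian matrix $\bar G$ is multiplied by adaptively chosen vectors spanning $V$ on the right and $U$ on the left. Given the answers, $P_U^\perp\bar GP_V^\perp$ has the law of $P_U^\perp\tilde GP_V^\perp$, where $\tilde G$ is an independent copy of $\bar G$.

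\section{Proof of Theorem 1}

Condition on the private randomness. We let the network multiply by $G_i$ and $G_i^\T$, from which it can compute products with $A_i$ and $A_i^\T$. Let $V_i$ and $U_i$ be the spans of its forward and adjoint queries to block $i$ so far. Replace each new query by its normalized component orthogonal to the corresponding span, and drop it if that component is zero. The new parts of the answers are
\[
z=\sqrt n\,P_{U_i}^\perp G_iv,\qquad o=\sqrt n\,P_{V_i}^\perp G_i^\T u.
\]
These vectors and $y$ form the \emph{transcript}. With $\xi=B_{j(i)}x$, define
\[
\rho_i^2=\sigma^2+\|P_{V_i}^\perp\xi\|^2/n,\qquad w_i=\rho_i^{-2}P_{U_i}^\perp(y_i-G_iP_{V_i}\xi).
\]
A forward query has \emph{overlap} $a=\ip{v}{\xi}/\sqrt n$. An adjoint query has \emph{gain} $\gamma=\ip{u}{w_i}/\sqrt n$, computed just before the query. The \emph{clock} $\mathsf t_j$ is the sum of the squared gains of all queries made so far to sensor $j$.

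\begin{proof}[Proof of Theorem~\ref{th:lower}]
Work on the events of Lemmas~\ref{lem:clock} and~\ref{lem:sim} below. We show by induction that after layer $k$ every visited block satisfies $\rho_i^{-2}\le\tau_i^k$. This is vacuous for $k=0$.

If it holds for $k$, Lemma~\ref{lem:clock} gives $\mathsf t\le S^k+\epsilon\one$. Lemma~\ref{lem:sim} then gives the asserted bound on $\hat x^k$. The forward queries of layer $k+1$ do not move the clock. After them, the same lemma gives $\rho_i^2\ge\sigma^2+\cL^x_{j(i)}(S^k)$ for $i\in I_{k+1}$. No other $\rho_i$ changes, and adjoint queries change none of them. This completes the induction.
\end{proof}

\subsection{Technical Lemmas for Theorem 1}

\begin{lemma}\label{lem:den}
Fix $s$, $j$, and $\epsilon$. Let $\zeta$ be computed from the side channels up to $s$ and from independent randomness. For some $c=c(s,\epsilon)>0$,
\[
\Pr\big(\|B_jx-\zeta\|^2/n<\errb_j(x,s)-\epsilon/2\big)\le4e^{-cn}.
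\]
\end{lemma}

\begin{proof}
Projecting onto a ball, we may assume $\|\zeta\|\le\sqrt n$. Define
\[
\Xi_s=F_s(h_s)-\ip{h_s}{x}+\tfrac12\ip{x}{\Lambda_sx}
=\log\int e^{\sum_l\left(\ip{W^l_{s_l}}{B_l(x'-x)}-\frac{s_l}2\|B_l(x'-x)\|^2\right)}\cP(dx').
\]
Given $x$, this is a $2\sqrt n$-Lipschitz function of $(W^l_{s_l})_l$. As $s_j$ varies, $de^{\Xi_s}=e^{\Xi_s}\ip{B_j(\D_s(h_s)-x)}{dW^j}$. It\^o's formula gives
\begin{equation}\label{eq:immse}
\partial_j\E[\Xi_s\mid x]=-\tfrac n2\,\err_j(x,s).
\end{equation}
Put $s'=s+\epsilon\one_j$ and $Z=Y^j_{s_j+\epsilon}-Y^j_{s_j}=\epsilon B_jx+\Delta W$. Given the data used by $\zeta$, the density of $Z$ relative to $N(0,\epsilon I)$ is $\exp(F_{s'}(h_{s'})-F_s(h_s))$. Hence
\[
R=\exp\big(\ip Z\zeta-\tfrac\epsilon2\|\zeta\|^2-F_{s'}(h_{s'})+F_s(h_s)\big)
\]
has mean one. Expanding its logarithm yields
\[
\tfrac\epsilon2\|B_jx-\zeta\|^2=\Xi_s-\Xi_{s'}+\ip{\Delta W}{\zeta-B_jx}-\log R.
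\]
By Gaussian concentration, each of the first three terms falls more than $\epsilon^2n/16$ below its mean given $x$ with probability at most $e^{-cn}$. By~\eqref{eq:immse}, these means sum to $\frac{\epsilon n}2\errb_j(x,s)$. Markov's inequality gives $\Pr(\log R>\epsilon^2n/16)\le e^{-\epsilon^2n/16}$. The four bounds imply the claim.
\end{proof}

\begin{lemma}\label{lem:law}
Condition on $x$ and the past transcript. Omit the block index, and let primes denote values after the query. For a forward query, $\rho'^2=\rho^2-a^2$ and
\begin{equation}\label{eq:fw}
z\sim N\big(aw,(\rho'/\rho)^2P_U^\perp\big),\qquad w'-w\sim N\big(0,(\rho'^{-2}-\rho^{-2})P_U^\perp\big).
\end{equation}
For an adjoint query, $w'=w-\sqrt n\gamma u$. The density of $o$ on $V^\perp$ is at most $\rho/\sigma$ times that of $N(\gamma P_V^\perp\xi,P_V^\perp)$.
\end{lemma}

\begin{proof}
Let $\bar G=[G_i,\ e_i/\sqrt n]$. Then $y_i=\bar G(\xi,\sigma\sqrt n)$ is a forward product. Given $x$ and $y_i$, the answer $G_i^\T u$ determines $\bar G^\T u$. Gaussian conditioning therefore applies, with right span generated by $V\times\{0\}$ and $\bar p=(P_V^\perp\xi,\sigma\sqrt n)$. We have $\|\bar p\|^2=n\rho^2$ and $P_U^\perp\bar G\bar p=\rho^2w$.

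The component of $(v,0)$ along $\bar p$ is $a\bar p/(\sqrt n\rho^2)$. The remaining component has squared norm $1-a^2/\rho^2$. This gives the law of $z$. The law of $w'$ follows from
\[
w'=\rho'^{-2}(\rho^2w-az)=w-a\rho'^{-2}(z-aw).
\]
For an adjoint query, the component of $\sqrt n\,\bar G^\T u$ along $\bar p$ is $\gamma\bar p$. Its component orthogonal to the right span is standard Gaussian. Thus $o$ has mean $\gamma P_V^\perp\xi$ and covariance $P_V^\perp-P_V^\perp\xi\xi^\T P_V^\perp/(n\rho^2)$. On $V^\perp$, one eigenvalue is $\sigma^2/\rho^2$ and the rest are $1$. The density bound follows.
\end{proof}

\begin{lemma}\label{lem:clock}
In the setting of Theorem~\ref{th:lower}, with probability at least $1-e^{-cn}$, at all times and for all $j$,
\[
\mathsf t_j\le\epsilon+\frac rn\sum_{i\ {\rm visited},\ j(i)=j}\rho_i^{-2}.
\]
\end{lemma}

\begin{proof}
Let $t_i=\rho_i^{-2}$ and $Q_i=\|w_i\|^2+n\sum\gamma^2$, summing over the adjoint queries to block $i$. Before $y$ is revealed, set $t_i=0$ and $w_i=0$. Revealing $y_i$ then changes $w_i$ by the Gaussian rule in~\eqref{eq:fw}. Adjoint queries leave $t_i$ and $Q_i$ unchanged.

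For $\vartheta>0$, the function
\[
N(t,\omega)=(1+2\vartheta t)^{-1/2}e^{\vartheta\omega^2/(1+2\vartheta t)}=\E_{\lambda\sim N(0,2\vartheta)}\,e^{\lambda\omega-\lambda^2t/2}
\]
is a martingale along Brownian motion, and it decreases in $t$ for fixed $\omega$. Consider
\[
N_i=(1+2\vartheta t_i)^{-r/2}e^{\vartheta Q_i/(1+2\vartheta t_i)}.
\]
This is a product of $r$ such factors, one for each coordinate of $w_i$ in $U_i^\perp$ and one for each frozen value $\sqrt n\gamma$. By~\eqref{eq:fw}, $\prod_{i\in I}N_i$ is a supermartingale starting at $1$ for every fixed set $I$.

Apply Ville's maximal inequality to all sets of size at most $K$. Except with probability $(b+1)^Ke^{-\vartheta^2n}$, all these products stay below $e^{\vartheta^2n}$. Taking logarithms and using $t_i\le\sigma^{-2}$ gives
\[
\frac1n\sum_{i\in I}Q_i\le\Big(1+\frac{2\vartheta}{\sigma^2}\Big)\Big(\frac rn\sum_{i\in I}t_i+\vartheta\Big).
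\]
Take $I$ to be the visited blocks of sensor $j$. Since $\frac rn\sum_it_i\le\bar\delta/\sigma^2$, it suffices to choose $\vartheta$ small and then $c$ small.
\end{proof}

\begin{lemma}\label{lem:sim}
In the setting of Theorem~\ref{th:lower}, the following holds with probability at least $1-e^{-cn}$. At all times, for all $j$ and all $g\in\mathcal G$ with $g\ge\mathsf t$, the current output and every block $i$ of sensor $j$ satisfy
\[
\|B_j(x-\hat x)\|^2/n\ge\errb_j(x,g)-\epsilon,\qquad\|P_{V_i}^\perp B_jx\|^2/n\ge\errb_j(x,g)-\epsilon.
\]
\end{lemma}

\begin{proof}
Collect the $J$ numbers $a_{0j}=\|B_jx\|^2/n$ and all overlaps in a vector $\mathbf a\in[-1,1]^{J+K}$, padding with zeros. With sums over the forward queries to block $i$,
\[
\rho_i^2=\sigma^2+\Big(a_{0j(i)}-\sum_la_l^2\Big)_+,\qquad w_i=\rho_i^{-2}P_{U_i}^\perp\Big(y_i-\sum_la_lz_l\Big).
\]
These formulas define $\rho_i$, $w_i$, and $\gamma$ from the transcript for \emph{any} $\mathbf a\in[-1,1]^{J+K}$. For fixed $\mathbf a$, let $\mathsf q_{x,\mathbf a}$ be the density of the transcript generated by
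\[
y_i\sim N(0,\rho_i^2I),\qquad z\sim N\big(aw,(\rho'/\rho)^2P_U^\perp\big),\qquad o\sim N(\gamma P_V^\perp\xi,P_V^\perp).
\]
Densities are relative to Lebesgue measure on the successive answer subspaces. By Lemma~\ref{lem:law}, the true density satisfies $\mathsf p_x\le C^K\mathsf q_{x,\mathbf a}$ at every transcript, with $\mathbf a$ the true vector for that transcript.

For large $n$, except with probability $e^{-n}$, all $\|G_i\|\le\sqrt n/2$ and all $\sigma\|e_i\|\le n/2$. Every vector in the transcript then has norm at most $n$. At such a transcript, $\log\mathsf q_{x,\mathbf a}$ is a sum of at most $b+2K$ Gaussian log-densities with variances in $[1/C,C]$. Their means, and the Lipschitz constants in $\mathbf a$ of their means and variances, are polynomially bounded in $n$. So $\log\mathsf q_{x,\mathbf a}$ is $n^C$-Lipschitz in $\mathbf a$ for the maximum norm.

Round $\mathbf a$ to a point $\mathbf a'$ of a grid with mesh $n^{-C}$. The grid has $e^{O((J+K)\log n)}$ points, and
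\begin{equation}\label{eq:com}
\mathsf p_x\le eC^K\mathsf q_{x,\mathbf a'}.
\end{equation}
Also, $\zeta=\sqrt n\sum_la'_lv_l$ is within distance $1$ of $P_{V_i}\xi$. If the lemma fails, then either such a $\zeta$ or $\zeta=B_j\hat x$ satisfies $\|B_jx-\zeta\|^2/n<\errb_j(x,g)-\epsilon/2$ at a time when $\mathsf t\le g$.

For fixed $\mathbf a'$, the law $\mathsf q_{x,\mathbf a'}$ can be simulated from the side channels without knowing $x$. Let $\mathsf t'$ be the clock computed from $\mathbf a'$. Generate $y$ and $z$ with private randomness, and answer an adjoint query by
\[
o=P_V^\perp\big(Y^j_{\mathsf t'_j+\gamma^2}-Y^j_{\mathsf t'_j}\big)/\gamma,
\]
or by pure noise if $\gamma=0$. Since $\gamma$ is determined by the past, this answer has the required conditional law. The simulation reads the side channels only up to $\mathsf t'$.

The clock is also polynomially Lipschitz in $\mathbf a$. Refining the mesh if needed, $\mathsf t\le g$ implies $\mathsf t'\le g'=g+n^{-3}\one$. Differentiating the Gaussian integral that defines $\err_j$ shows that it is $Cn^2$-Lipschitz in $s$; alternatively,~\eqref{eq:immse} and $0\le\err_l\le4$ show directly that $\errb_j$ is $(8/\epsilon)$-Lipschitz in each coordinate. Thus, for large $n$, a failure gives $\|B_jx-\zeta\|^2/n<\errb_j(x,g')-\epsilon/2$ with $\mathsf t'\le g'$.

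Stop the simulation before $\mathsf t'$ exceeds $g'$. For each fixed $\mathbf a'$, $g$, time, and block or sensor, Lemma~\ref{lem:den} bounds the simulated probability of this event by $4e^{-c'n}$. Its constant is uniform over bounded $s$. By~\eqref{eq:com} and a union bound, the true failure probability is at most $e^{-n}+e^{C(J+K)\log n-c'n}$. Choose $c$ small.
\end{proof}

\section{Proof of Theorem 2}

We write $\approx$ when two vectors differ by $o_P(\sqrt n)$, or two inner products by $o_P(n)$. All vectors below have norm $O_P(\sqrt n)$, and all Gaussian matrices have norm $O_P(1)$.

\begin{proof}
We construct side channels, one increment per update, so that after layer $k$
\begin{equation}\label{eq:couple}
\textstyle\sum_iH_i\approx h_{S^k}.
\end{equation}
Since $S^k>0$ for $k\ge1$, Lemma~\ref{lem:stab} then gives $\hat x^k\approx\D_{S^k}(h_{S^k})$. This is an identity for $k=0$. Consequently Lemma~\ref{lem:orth} applies to $\hat x^k$, which proves the theorem. We argue by induction over the updates.

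Fix a block $i$ of sensor $j$. Put $\xi=B_jx$ and $\bar G=[G_i,\ e_i/\sqrt n]$. Suppose its $l$th update occurs in layer $k$. Write $\xi_l=B_j\hat x^{k-1}$, $\varepsilon_l=\cE_j(S^{k-1})$, and $\tau_l=1/(\sigma^2+\varepsilon_l)$, and let $q_l$ be the updated residual. Terms with index at most zero vanish. Define
\[
\Delta_l=\tau_l-\tau_{l-1}>0,\quad\bar p_l=(\xi-\xi_l,\sigma\sqrt n),\quad f_l=\tau_l\bar p_l-\tau_{l-1}\bar p_{l-1},\quad d_l=q_l-q_{l-1}.
\]
Then~\eqref{eq:net} gives
\begin{equation}\label{eq:d}
d_l=\bar Gf_l+\tau_l\varepsilon_lq_{l-1}-\tau_{l-1}\varepsilon_{l-1}q_{l-2}.
\end{equation}
Given $x$, the network depends on $\bar G$ only through the products $\bar Gf_l$ and $\bar G^\T d_l$. We claim that, on an enlarged probability space,
\begin{equation}\label{eq:ind}
d_l\approx\sqrt{\Delta_l}\,g_l,\qquad\bar G^\T d_l\approx\delta_if_l+\sqrt{\delta_i\Delta_l}\,g'_l,
\end{equation}
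where each of $g_l,g'_l$ is standard Gaussian and independent of $x$ and of everything generated before it.

Given the claim, drop the last coordinate of $g'_l$ and take $Z_l=\delta_i\Delta_l\xi+\sqrt{\delta_i\Delta_l}\,g'_l$ as the next increment of $Y^j$, of duration $\delta_i\Delta_l$. The update changes $H_i$ by
\[
B_j^\T\big(G_i^\T d_l+\delta_i(\tau_l\xi_l-\tau_{l-1}\xi_{l-1})\big)\approx B_j^\T Z_l,
\]
which yields~\eqref{eq:couple}.

It remains to prove~\eqref{eq:ind}. For $l'\le l$, Lemma~\ref{lem:orth} gives $\ip{\bar p_l}{\bar p_{l'}}\approx n/\tau_l$, and hence $\ip{f_l}{f_{l'}}\approx n\Delta_l1\{l=l'\}$. By induction, the earlier vectors $d_{l'}$ are asymptotically orthogonal, with $\|d_{l'}\|^2\approx n\delta_i\Delta_{l'}$. Let $U$ be their span. Gaussian conditioning gives
\[
\bar Gf_l\approx P_U\bar Gf_l+\sqrt{\Delta_l}\,g_l.
\]
For $l'<l$, the second relation in~\eqref{eq:ind} gives
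\[
\ip{d_{l'}}{\bar Gf_l}\approx\big\langle Z_{l'}-\delta_i\Delta_{l'}\xi,\ \tau_l(\xi-\xi_l)-\tau_{l-1}(\xi-\xi_{l-1})\big\rangle.
\]
The inner product of $Z_{l'}-\delta_i\Delta_{l'}\xi$ with $\xi-\xi_{l''}$ is $\approx-n\delta_i\Delta_{l'}\varepsilon_{l''}$ for $l''>l'$, by Lemma~\ref{lem:orth}. It is $\approx0$ for $l''=l'$, by independence. Therefore
\[
P_U\bar Gf_l\approx-\tau_l\varepsilon_lq_{l-1}+\tau_{l-1}\varepsilon_{l-1}q_{l-2}.
\]
With~\eqref{eq:d}, this proves the first relation in~\eqref{eq:ind}.

It follows that $P_Ud_l\approx0$ and that $\ip{\bar Gf_{l'}}{d_l}\approx n\delta_i\Delta_l1\{l'=l\}$ for $l'\le l$. The projection of $\bar G^\T d_l$ onto the span of $f_1,\dots,f_l$ is thus $\approx\delta_if_l$. By Gaussian conditioning, the remaining component is $\approx\sqrt{\delta_i\Delta_l}\,g'_l$. This proves the second relation.
\end{proof}

\subsection{Technical Lemmas for Theorem 2}

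\begin{lemma}\label{lem:orth}
Let $\Delta=B_j(x-\D_s(h_s))$. Then $\|\Delta\|^2\approx n\cE_j(s)$. Moreover, $\ip\Delta\zeta\approx0$ for every $\zeta$ of norm $O_P(\sqrt n)$ computed from the side channels up to $s$.
\end{lemma}

\begin{proof}
By Fubini's theorem and bounded convergence, $\errb_j(x,s)$ converges in $L^1$ to the corresponding average of $\cE_j$. Letting $\epsilon\downarrow0$ in Lemma~\ref{lem:den}, every estimator of $B_jx$ has squared error at least $n\cE_j(s)-o_P(n)$. Since $\E\|\Delta\|^2/n\to\cE_j(s)$, the first claim follows. Apply the same lower bound to $B_j\D_s(h_s)\pm\eta\zeta$. This gives $|\ip\Delta\zeta|\le\eta\|\zeta\|^2/2+o_P(n)$ for every $\eta>0$.
\end{proof}

\begin{lemma}\label{lem:stab}
If all $s_j>0$, equation~\eqref{eq:stab} has a unique solution. If $\tilde h\approx h_s$, then $\D_s^{\theta_n}(\tilde h)\approx\D_s(h_s)$ for some sequence $\theta_n\to1$.
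\end{lemma}

\begin{proof}
The map $\D_{\theta^2s}$ is continuous and bounded, so a solution exists by Brouwer's theorem. It is also monotone, being the gradient of a convex function. Solutions $z,z'$ for inputs $h,h'$ therefore satisfy $(1-\theta)\|z-z'\|_{\Lambda_s}^2\le\ip{z-z'}{h-h'}$. This gives uniqueness and the Lipschitz constant $1/((1-\theta)\min_js_j)$.

Now let $z=\D_s^\theta(h_s)$ and $h'=\theta h_s-\theta(1-\theta)\Lambda_sx$. Given $x$, the vector $h'$ has the law of $h_{\theta^2s}$. Monotonicity gives $\ip{z-\D_{\theta^2s}(h')}{\Lambda_s(x-z)}\ge0$, and hence
\[
\|x-z\|_{\Lambda_s}\le\|x-\D_{\theta^2s}(h')\|_{\Lambda_s}.
\]
Since $z$ is a function of $h_s$, orthogonality of conditional expectation gives
\[
\tfrac1n\E\|z-\D_s(h_s)\|^2_{\Lambda_s}\le\sum_js_j\big(\cE_j(\theta^2s)-\cE_j(s)\big)+o(1)=O(1-\theta)+o(1).
\]
For each fixed $\theta$, the Lipschitz bound gives $\D_s^\theta(\tilde h)\approx z$. A diagonal choice of $\theta_n$ completes the proof.
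\end{proof}

\section{Proof of Theorem 3}

Rescale~\eqref{eq:se} by $\phi_i=(rb_{j(i)}/n)\tau_i$. Then $S_j$ is the average of $\phi_i$ over sensor $j$, and a visit sets $\phi_i$ to a nondecreasing function of $S$. We call this the \emph{recursion for $\tilde\Phi$} when that function is $\tilde\Phi_{j(i)}$.

A state is \emph{admissible} if $\phi_i\le\tilde\Phi_{j(i)}(S)$ for all $i$. Layers preserve order and admissibility, and they can only increase an admissible state. Consequently, later states can only increase if we enlarge $\tilde\Phi$, insert layers, or start from a larger admissible state.

By Assumption~\ref{as:limit}, $\cL^x_j\ge\cE_j-C\epsilon$ on $[0,\bar\delta/\sigma^2]^J$ with probability tending to one. Theorem~\ref{th:lower} thus has the following consequence.
\begin{quote}
$(*)$ Fix $\eta>0$ and a number of passes. With probability tending to one, the error of a network is at least $\Etot(S)-\eta$, where $S$ follows the recursion for $(1+\eta)\Phi$ along its schedule.
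\end{quote}

Let $\mathcal T$ be the order-preserving operator on the right of~\eqref{eq:fluid}. The map $\Phi$ is bounded and Lipschitz, and the ages either have bounded densities or equal $1$. So Picard iteration converges on bounded intervals from any bounded start. This gives existence, uniqueness, and comparison with subsolutions and supersolutions, also when an initial history is prescribed. Iterating from zero shows that $S$ is nondecreasing and lies below every fixed point of $\Phi$. It therefore converges to the least fixed point.

\begin{proof}
(a) For the batch schedule, use $(*)$ and Theorem~\ref{th:upper} with one large block per sensor.

For the other schedules, divide $[0,t]$ into windows of length $\eta$. Consider the fraction of the blocks of sensor $j$ whose last visit, at the end of window $l$, was in window $l'\le l$. It converges in probability to
\[
\omega_{j,l-l'}=\Pr\big((l-l')\eta\le a_j<(l-l'+1)\eta\big)=O(\eta).
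\]
Define $\Sigma^0=0$ and
\begin{equation}\label{eq:win}
\Sigma_j^l=\sum_{l'=1}^l\omega_{j,l-l'}\,\Phi_j(\Sigma^{l'-1}).
\end{equation}
Within a window, both the recursion in $(*)$ and the solution of~\eqref{eq:fluid} move by $O(\eta)$. Their values at the ends of the windows therefore satisfy~\eqref{eq:win} up to $O(\eta)+o_P(1)$. By the discrete Gronwall inequality, both lie within $O(\eta)+o_P(1)$ of $\Sigma^l$. Letting $\eta\downarrow0$ proves the lower bound.

For the upper bound, draw the schedule in advance. Group the blocks by their sensor and by the set of windows in which they are visited. There are finitely many groups, and their proportions converge. After discarding a vanishing fraction of the blocks, their sizes are deterministic with probability tending to one, and have positive limiting proportions. Treat each window as one layer of~\eqref{eq:net}. The update of a group splits into one access per member, all using the estimate from the start of the window. Its state evolution is exactly~\eqref{eq:win}. Apply Theorem~\ref{th:upper} and let $\eta\downarrow0$ slowly.

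\smallskip
(b) Let $C^k$ be the state after $k$ cyclic accesses for $\tilde\Phi=(1+\eta)\Phi$. It is nondecreasing, and
\[
C^k=\frac1b\sum_{l=\max(k-b,0)}^{k-1}\tilde\Phi(C^l).
\]
Number the accesses of any other schedule. By induction, access $l+1$ writes a value at most $\tilde\Phi(C^l)$. The state is $1/b$ times a sum of at most $b$ values written by distinct accesses. After $k$ accesses it is therefore at most $C^k$. Now use $(*)$ and the proof of (a).

\smallskip
(c) For the random schedule,~\eqref{eq:fluid} is equivalent to $S'=\psi(S)$, so $t_{\rm rand}=\Theta$.

For the batch iterates, $s_{l+1}=s_l+\psi(s_l)$. Let $\mathcal V_l$ be the variation of $\log\psi$ on $[s_l,s_{l+1}]\cap[0,s]$. At a point $u=s_l+\lambda\psi(s_l)$ of this interval, monotonicity of $\Phi$ gives
\[
e^{-\mathcal V_l}\le\psi(s_l)/\psi(u)\le\min\{e^{\mathcal V_l},\,1/(1-\lambda)\}.
\]
Integrating in $\lambda$, a complete interval contributes between $1-\mathcal V_l$ and $1+\mathcal V_l$ to $\Theta$. The last interval contributes between $0$ and $1+\mathcal V_l$. Summing gives the bound.

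For the cyclic schedule, let $\phi(t)=\Phi(S(t))$ for $t\ge0$ and $\phi(t)=0$ for $t<0$. Put $Z(t)=\int_0^12(1-a)\phi(t-a)\,da$. Then $Z'=2\psi(S)$. Since $\phi$ is nondecreasing, $S\le Z\le\phi$, so $\varrho=(Z-S)/\psi(S)$ lies in $[0,1]$. The bound follows by integrating
\[
2\,dt=dS/\psi(S)+d\varrho+\varrho\,d\log\psi(S).\qedhere
\]
\end{proof}

\section{Proof of Theorem 4}

Let $\Phi$ denote the map at $\delta_c$, and let $\Phi^\mu=(1+\mu^2)\Phi$. By~\eqref{eq:immse}, $-\frac2n\E\,\Xi_s$ converges to a function $\mathcal I(s)$ with $\partial_j\mathcal I=\cE_j$. Hence
\[
\operatorname{diag}(p_j/s_j^{*2})\,M=-\delta_c^{-1}\nabla^2\mathcal I(s^*)
\]
is symmetric, and so $\ell^\T M=\ell^\T$. We also have $\ip\ell v=1$ and $\ip\ell{s^*}=\alpha$. By the Perron--Frobenius theorem, $M-I$ has kernel $\R v$ and range $\ell^\perp$. Since $Mv=v>0$, every $\cE_j$ has a strictly negative derivative along $v$ at $s^*$.

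Put $f(z)=\alpha\mu^2+\beta z^2$. For any positive vector $\kappa$ with $\ip\ell\kappa=1$, we can solve
\[
(M-I)c_1=\beta\kappa-\tfrac12\Phi''(s^*)[v,v],\qquad(M-I)c_2=\alpha\kappa-s^*.
\]
By Taylor's theorem, the curve $\Gamma(z)=s^*+zv+z^2c_1+\mu^2c_2$ satisfies
\begin{equation}\label{eq:curve}
\Phi^\mu(\Gamma(z))-\Gamma(z)=f\kappa+O(f^{3/2}),\qquad\tfrac{d}{dz}\Phi^\mu(\Gamma(z))=v+O(\sqrt f).
\end{equation}

\begin{proof}
\emph{Step 1: the schedules of Theorem~\ref{th:curve}.} Let $\bar a=\sum_jp_j\chi_j^2\,\E a_j$. We show that
\begin{equation}\label{eq:age}
T(d)=\frac{\bar a\,\pi}{\mu\sqrt{\alpha\beta}}+O(\log(1/\mu)).
\end{equation}
We have $\bar a=1$ for the batch and random schedules, $\bar a=1/2$ for the plain cyclic schedule, and $\bar a=\alpha^2/2$ for $\nu_j=\chi_j/\alpha$. So~\eqref{eq:age} gives everything except the lower bound on $T_{\rm opt}$.

Take $\kappa_j=v_j\E a_j/\bar a$. For each choice of sign, solve
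\[
\dot z=(1\pm C_0\sqrt f)f/\bar a,\qquad z(0)=-z_0,
\]
until $z=z_0$. We choose $C_0$ large, then $z_0$ small, and take $\mu\le z_0$. We may thus assume $C_0\sqrt f\le1/2$ and $|\frac d{dt}\log f|\le1/8$. Also $\ddot z=O(f^{3/2})$, with a constant independent of $C_0$. Integrating~\eqref{eq:curve} backward in time gives, for $0\le a\le t$,
\begin{equation}\label{eq:back}
\Phi_j^\mu(\Gamma(z(t-a)))=R_j(a)+O(e^{a/2}f^{3/2}),\qquad R_j(a)=\Gamma_j(z)+f\kappa_j-av_j\dot z.
\end{equation}
On the right, $z$, $\dot z$, and $f$ are evaluated at time $t$. Moreover,
\begin{equation}\label{eq:mean}
\E R_j(a_j)=\Gamma_j(z)\mp C_0\kappa_jf^{3/2},\qquad\E e^{a_j/2}<\infty.
\end{equation}

Take the plus sign. Ages $a>t$ contribute zero to $\mathcal T$, and $0\le R_j(a)+Ce^{a/2}f^{3/2}$ for every $a$. Indeed, $R_j(a)\ge s_j^*/2-Caf$, and if this is negative then $af\le C(af)^{3/2}$. By~\eqref{eq:back} and~\eqref{eq:mean}, $\Gamma(z(t))$ is a supersolution when $C_0$ is large. Hence $S(t)\le\Gamma(z(t))$.

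Take the minus sign. For small $z_0$ we have $\Gamma(-z_0)\le s^*-z_0v/2$. The solution at $\mu=0$ converges to $s^*$, and solutions increase with $\mu$. So $S(t)\ge\Gamma(-z_0)$ after a time $t_1$ independent of $\mu$. Define $\underline S$ to be zero before $t_1$, equal to $\Gamma(-z_0)$ on $[t_1,t_2]$, and equal to $\Gamma(z(t))$ at time $t_2+t$.

Evaluate $\mathcal T\underline S$ at time $t_2+t$. Since $R_j$ is decreasing, the lower bound in~\eqref{eq:back} extends to ages up to $t+t_2-t_1$. Larger ages cause a loss of at most $Ce^{-(t+t_2-t_1)}$. Because $f\ge\beta z_0^2e^{-t/8}$, this loss is at most $f^{3/2}$ for a large $t_2$ independent of $\mu$. By~\eqref{eq:mean}, $\underline S\le\mathcal T\underline S$ after $t_2$. Comparison gives $S(t_2+t)\ge\Gamma(z(t))$.

For $d$ close enough to $\Etot(s^*)$ and all small $\mu$, we have $\Etot(\Gamma(z_0))<d$. There is also a fixed $z_1\in(0,z_0)$ such that $\Etot(\Gamma(z))>d$ on $[-z_0,z_1]$. Thus $T(d)$ is at least the time the plus solution takes to reach $z_1$. It is at most $t_2$ plus the time the minus solution takes to reach $z_0$. Both times have the form $\bar a\int dz/f+O(\int dz/\sqrt f)$, which proves~\eqref{eq:age}.

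\smallskip
\emph{Step 2: arbitrary schedules.} Apply $(*)$ with $\eta=\mu^4$. This changes $\mu$ by a factor $1+o(1)$, which we absorb. It suffices to bound the cost of every schedule that takes the recursion for $\Phi^\mu$ to a state with $\Etot\le d'$, for a fixed $d'\in(d,\Etot(s^*))$.

Fix $R>0$ and a partition $-R=\zeta_0<\dots<\zeta_N=R$. Put $z(S)=\ip\ell{S-s^*}$. Call a state \emph{uniform} if $\phi_i=S_{j(i)}$ for all $i$. We help the schedule in two ways. We start it from the uniform state $s^0=\Gamma(-R\mu)$, which is admissible by~\eqref{eq:curve}. We also insert a batch layer when $z(S)$ first reaches each level $\mu\zeta_l$, $l\ge1$. Let $s^l$ be the resulting uniform state. The insertions cost $N$ passes.

All states satisfy $s^0\le S\le\Phi^\mu(S)$. While $z(S)\le(R+1)\mu$, positivity of $\ell$ gives $S-s^*=O(\mu)$. The nonnegative vector
\[
\Phi^\mu(S)-S=(M-I)(S-s^*)+O(\mu^2)
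\]
then has inner product $O(\mu^2)$ with $\ell$, so it is itself $O(\mu^2)$. It follows that each layer moves the state by $O(\mu^2)$ and that $S=s^*+z(S)v+O(\mu^2)$. For small $\mu$, these states have $\Etot>d'$. The schedule must therefore cross every level, and
\[
s^l=s^*+\mu\zeta_lv+O(\mu^2).
\]

Apply Lemma~\ref{lem:diss} from $s^l$ to $s^{l+1}$. The length is $L=\alpha\mu(\zeta_{l+1}-\zeta_l)+O(\mu^2)$. At any point $s=s^*+\mu\zeta v+O(\mu^2)$,
\[
-\partial_j\Psi(s)=\frac{p_j(\Phi_j^\mu(s)-s_j)}{s_j\Phi_j^\mu(s)}=O(\mu^2),\qquad
-\ip{\nabla\Psi(s)}{v}=\mu^2(\alpha+\beta\zeta^2)+O(\mu^3).
\]
Integrating along the segment gives
\[
\Psi(s^l)-\Psi(s^{l+1})=\mu^3\int_{\zeta_l}^{\zeta_{l+1}}(\alpha+\beta\zeta^2)\,d\zeta+O(\mu^4).
\]
These estimates are uniform in the schedule and in $b$. Each access has weight $p_j/b_j=(1+o(1))/b$ in the lemma. Summing over $l$ and subtracting the $N$ inserted passes yields
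\[
\liminf_{\mu\downarrow0}\mu\,T_{\rm opt}(d)\ge\frac{\alpha^2}2\sum_{l=0}^{N-1}\frac{(\zeta_{l+1}-\zeta_l)^2}{\int_{\zeta_l}^{\zeta_{l+1}}(\alpha+\beta\zeta^2)\,d\zeta}.
\]
Refine the partition and then let $R\to\infty$. The right side tends to $\frac{\alpha^2}2\cdot\pi/\sqrt{\alpha\beta}$, which matches Step 1.
\end{proof}

\subsection{Technical Lemma for Theorem 4}

\begin{lemma}\label{lem:diss}
Let $\Phi$ be the map at any sampling rate $\delta$, and define
\[
\Psi(s)=\frac1\delta\Big(\mathcal I(s)+\sigma^2\sum_js_j\Big)-\sum_jp_j\log s_j.
\]
Give an access to block $i$ the weight $\omega_i=p_{j(i)}/b_{j(i)}$. Suppose a schedule of total weight $t$ takes a positive admissible uniform state $s$ to a uniform state $s'$. With $L=\sum_jp_j\log(s_j'/s_j)$,
\[
L^2\le(2t+L)\big(\Psi(s)-\Psi(s')\big).
\]
\end{lemma}

\begin{proof}
The function
\[
\mathcal H=\frac1\delta\Big(\mathcal I(S)+\sigma^2\sum_jS_j\Big)-\sum_i\omega_i\log\phi_i
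\]
equals $\Psi$ on uniform states. In a layer starting from $S$, each visited block increases $\log\phi_i$ by $\lambda_i=\log(\Phi_{j(i)}(S)/\phi_i)\ge0$. Since $\nabla\mathcal I=\cE$ is nonincreasing, the first term of $\mathcal H$ grows by at most
\[
\sum_j\frac{p_j\,\Delta S_j}{\Phi_j(S)}=\sum_i\omega_i(1-e^{-\lambda_i}).
\]
Hence $\mathcal H$ falls by at least
\[
\sum_i\omega_i(\lambda_i-1+e^{-\lambda_i})\ge\sum_i\frac{\omega_i\lambda_i^2}{2+\lambda_i},
\]
where we used $e^{-\lambda}\ge(2-\lambda)/(2+\lambda)$ for $\lambda\ge0$. Over all accesses, $\sum\omega=t$ and $\sum\omega\lambda=L$. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\end{document}
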